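# Optimal trade-off between accuracy and barrier parameter for permutation-invariant trust regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the approximation of a convex body $B$ by a body that has a self-concordant barrier with a prescribed parameter $k$. For every $B$ that is invariant under permutations of its $n$ coordinates, we determine the best approximation factor up to universal constants. For $k\le n/2$ it is the ratio between the longest and the shortest radius of $B$ along the unit directions whose entries sum to zero and have modulus at most $1/\sqrt k$. The same formula holds for the set of symmetric matrices with spectrum in $B$. No symmetry is required of the approximating body or of its barrier. The lower bound comes from adding a Levenberg-Marquardt (L-M) term to an arbitrary barrier. The matching bodies are assembled from level sets of the logarithmic barrier. For the $\ell_p$ ball the factor is of order $(n/k)^{|1/2-1/p|}$, so for fixed $p\ne2$ even a constant-factor approximation needs a parameter linear in $n$.

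Keywords: self-concordant barrier, barrier parameter, Levenberg-Marquardt, trust region, majorization, spectral convex set

Classification code: 90C25; 90C51; 52A27.

## 1 Introduction

This paper studies the choice of the region $B$ in the subproblem

$$\begin{array}{ll}\text{minimize} & f(d)\\ \text{subject to} & Ad=0\\ & d\in B,\end{array}\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, $n\ge2$, and $B$ is a convex body with the origin in its interior. Euclidean balls lead to the L-M trajectory

$$\mu>0\mapsto d_{LM}(\mu)=\operatorname{argmin}\{f(d)+\mu\|d\|^2/2\mid Ad=0\},$$

and they have self-concordant barriers with parameter 1. Boxes and simplices allow longer steps, but their barrier parameter is at least their dimension.

Behling, Gonzaga and Haeser [1] showed that the L-M trajectory and the central path are close near the analytic center. They proposed the level sets of the logarithmic barrier as trust regions lying between these two extremes. Their proposal raises a general question: how much of a given region can be kept with a given barrier parameter?

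We call a self-concordant barrier with parameter at most $k$ a *$k$-barrier*, and define

$$\alpha_k(B):=\inf\{\alpha\ge1\mid B\subset K\subset\alpha B+z\text{ for some }z\text{ and some convex body }K\text{ with a }k\text{-barrier}\}.$$

**The regions.** Let $e=(1,\dots,1)$ and $H:=\{d\in\mathbb R^n\mid e^\top d=0\}$. We assume throughout that $B$ is a convex body of $\mathbb R^n$ or of $H$, invariant under permutations of the coordinates. This covers the balls of all symmetric norms, simplices, permutahedra, and divergence balls around the uniform distribution.

Since $\alpha_k$ is unchanged by translations, we move $B$ along $e$ so that the segment $B_e:=B\cap\mathbb Re$ has midpoint $0$. The mean of the permutations of an interior point is an interior point on this segment, so $0$ is interior. We write

$$B_0:=B\cap H,\qquad g(d):=\min\{t\ge0\mid d\in tB_0\}\quad(d\in H).$$

We also consider the set $\Lambda(B)$ of symmetric $n\times n$ matrices whose vector of eigenvalues lies in $B$.

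**The flat directions.** For an integer $1\le k\le n/2$, let

$$S_k:=\{d\in H\mid \|d\|=1,\ \|d\|_\infty\le1/\sqrt k\},\qquad D_k(B):=\frac{\max_{d\in S_k}g(d)}{\min_{d\in S_k}g(d)}.$$

Thus $D_k(B)$ measures how far $B$ is from a Euclidean ball along directions that are spread over at least $k$ coordinates. We prove that

$$\alpha_k(B)\asymp\alpha_k(\Lambda(B))\asymp D_k(B),\tag{2}$$

where $\asymp$ means equality up to factors independent of $B$, $n$ and $k$. Informally, a parameter $k$ buys complete freedom of shape on about $k$ extreme coordinates of a step, and on the remaining coordinates the region is forced to be Euclidean.

Section 2 explains the meaning of $\alpha_k$ and reviews earlier work. Section 3 collects the tools. Section 4 relates an arbitrary barrier to the L-M regularization, and Section 5 constructs the optimal regions. In Section 6 we prove (2) and evaluate it in examples.

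## 2 Trust region subproblems

Suppose that $K\subset B\subset\alpha K$, that $K$ has a $k$-barrier, and that we solve (1) with $K$ in place of $B$. The two numbers have the following roles.

(i) By convexity, the step obtained achieves at least the fraction $1/\alpha$ of the decrease of $f$ that is possible in $B$.

(ii) If $f$ is linear or convex quadratic, path following reduces its bound on the optimality gap by a constant factor every $O(\sqrt k)$ Newton steps [11].

Auxiliary variables do not change this trade-off, because a linear image of a body with a $k$-barrier has a $k$-barrier.

The hyperplane $H$ arises naturally. If $\{x\ge0\mid Ax=b\}$ is scaled so that its analytic center is $e$, as in [1], then the null space of $A$ lies in $H$. In terms of $d=x-e$, the feasible set and the log-barrier trust regions are then sections of permutation-invariant bodies of $H$.

Most work on the barrier parameter concerns a fixed set. Nesterov and Nemirovski [11] showed that a parameter of the order of the dimension always suffices (the dimension itself does, by [6]), and that it is necessary for a polytope with a simple vertex. The optimal parameter is known for homogeneous cones [3] and for the three-dimensional power cone [12]. Hildebrand [4] gave lower bounds in terms of cross-ratios.

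The closest result is due to Bubeck, Cohen, Lee and Li [2]. For $p>2$ they proved that a barrier for the $\ell_p$ ball that is invariant under sign changes has parameter at least $n/(O(p)\log n)^{p/(p-2)}$. They conjectured that the invariance is unnecessary. Without it they obtained $\Omega(n^{1-2/p})$ by a random walk argument, and also $n^{1/p}$ up to logarithmic factors.

Two cases of our lower bound are within reach of known arguments: the box, by that random walk, and the simplex, by the rounding property of the Dikin ellipsoid. These arguments are not sharp in general. For a constant-factor approximation of the $\ell_4$ ball they give at best a parameter of order $\sqrt n$, whereas (2) gives $n$.

Some of our tools have precedents. Averaging a function with a regular second derivative over permutations goes back to Nemirovski and Semenov [9], who used it to prove non-approximability in Hilbert space. Koehler and Sohn [5] use self-concordant barriers to prove universality for a random convex program. Splitting a vector into its largest entries and a Euclidean remainder is standard in the study of Rademacher sums [8].

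**Remark.** Our lower bounds concern the barrier parameter. They do not exclude faster algorithms of other kinds, such as the homotopy method of [2].

## 3 Preliminaries

We denote by $P$ the orthogonal projection onto $H$, and by $P_K$ the Euclidean projection onto a convex set $K$. For a symmetric matrix $X$ we put $PX:=X-(\operatorname{tr}X/n)I$, and $\lambda(X)$ is the vector of eigenvalues in non-increasing order. The sum of the $j$ largest entries of a vector $x$ is $L_j(x)$, and $L_j(X):=L_j(\lambda(X))$. The vector $\mathbf 1_j$ has $j$ ones followed by zeros.

### 3.1 Self-concordant barriers

A $\nu$-barrier for a closed convex set $K$ is a convex $C^3$ function $F$ on the interior of $K$ that tends to $+\infty$ at the boundary and satisfies

$$|F'''(x)[v,v,v]|\le2\,(F''(x)[v,v])^{3/2},\qquad (F'(x)[v])^2\le\nu F''(x)[v,v].$$

For a convex body one always has $\nu\ge1$, and ellipsoids have 1-barriers. We use the following facts from [11, Chapter 2 and Section 5.1].

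**(B1)** For $x$ interior and $y\in K$ we have $F'(x)[y-x]\le\nu$. Moreover, $|F'''(x)[v,w,w]|\le2\,(F''(x)[v,v])^{1/2}F''(x)[w,w]$.

**(B2)** Composition with an affine map whose range meets the interior preserves $\nu$-barriers. Parameters add under products, and under intersections with a common interior point.

**(B3)** If a convex body has a $\nu$-barrier, so does its image under a surjective linear map. In particular, parameters add under Minkowski sums.

**(B4)** If a convex body $T$ has a $\nu$-barrier, the cone $\{(x,t)\mid t\ge0,\ x\in tT\}$ has a $c_0\nu$-barrier, where $c_0$ is universal.

We also use that every convex body of dimension $N$ has an $N$-barrier [6].

### 3.2 Log-barrier trust regions

For an integer $1\le j\le n$ define

$$T_j:=\{X\succ-I\mid p(X)\le j\},\qquad p(X):=\operatorname{tr}X-\log\det(I+X).$$

The traceless diagonal matrices in $T_j$ form the log-barrier trust region around $e$. Item (i) below is a special case of [10, Theorem 5.1.4], and we include its short proof.

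**Lemma 1** *The set $T_j$ is a convex body with $0$ in its interior, and:*

(i) *$T_j$ has a $4j$-barrier;*

(ii) *$T_j$ contains every $X\succeq0$ with $\operatorname{tr}X\le j$, and every $X\succeq-I/2$ with $\operatorname{tr}X^2\le j$;*

(iii) *every $X\in T_j$ satisfies $L_j(X)\le3j$ and $\sum_i\min\{\lambda_i(X),3\}^2\le6j$.*

**Proof:** We have $p(X)=\sum_i\omega(\lambda_i(X))$, where $\omega(s):=s-\log(1+s)\ge0$. The function $p$ is self-concordant, vanishes at $0$ and has compact level sets. This gives the first assertion.

Let $\Phi:=-\log(j-p)$. Along a fixed direction put $a:=p'/(j-p)$ and $b:=(p''/(j-p))^{1/2}$. Then $\Phi'=a$, $\Phi''=a^2+b^2$, and

$$|\Phi'''|=\Big|2a^3+3ab^2+\frac{p'''}{j-p}\Big|\le2(a^2+b^2)^{3/2}+2\sqrt j\,b^3\le2(1+\sqrt j)(\Phi'')^{3/2}.$$

Hence $(1+\sqrt j)^2\Phi$ is a barrier with parameter $(1+\sqrt j)^2\le4j$, proving (i).

The ratio $\omega(s)/s^2=\int_0^1\tau(1+s\tau)^{-1}d\tau$ is decreasing. It is below $1$ at $s=-1/2$ and above $1/6$ at $s=3$. Therefore $\omega(s)\le s^2$ for $s\ge-1/2$, and $\omega(s)\ge\min\{s,3\}^2/6$ for $s>-1$. Together with $\omega(s)\le s$ for $s\ge0$, this gives (ii) and the second part of (iii). Finally, Jensen's inequality gives $\omega(L_j(X)/j)\le1<\omega(3)$, so $L_j(X)\le3j$. $\square$

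### 3.3 Majorization and flat directions

We need three classical facts, all found in [7].

- If $e^\top x=e^\top y$ and $L_j(x)\le L_j(y)$ for all $j$, then $x$ is a convex combination of permutations of $y$.
- The function $X\mapsto L_j(X)$ is sublinear.
- The diagonal of $X$ is a convex combination of permutations of $\lambda(X)$.

The first fact gives, for $x,y\in H$,

$$L_j(x)\le L_j(y)\text{ for all }j\quad\Longrightarrow\quad g(x)\le g(y).\tag{3}$$

The first two show that $\Lambda(B)$ is convex and that $g(X):=g(\lambda(X))$ is sublinear on traceless matrices.

If $x\in B$, then $x-Px$ is the mean of the permutations of $x$, so it lies in $B_e=-B_e$. Hence $Px\in2B_0$, and

$$B\subset B_e+2B_0.\tag{4}$$

Let $h(u):=\max\{u^\top d\mid d\in B_0\}$ for $u\in H$. We write $m_k,M_k$ for the minimum and maximum of $g$ on $S_k$, and $m_k^*,M_k^*$ for those of $h$. Thus $D_k:=D_k(B)=M_k/m_k$.

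**Lemma 2** *Let $1\le k,l\le n/2$ be integers and $\rho:=1+3\sqrt{l/k}$. Then:*

(i) *$g(d)\le M_k\max\{\|d\|,\sqrt k\|d\|_\infty\}$ for all $d\in H$;*

(ii) *$M_km_l^*\le\rho$ and $M_k^*m_l\le\rho$;*

(iii) *$D_k\le16(l/k)D_l$ if $k\le l$;*

(iv) *$D_k\le2n/k$.*

**Proof:** Consider an extreme point of $\{d\in H\mid\|d\|\le1,\ \|d\|_\infty\le1/\sqrt k\}$. If its norm were less than 1, it would have at least $n-1\ge k$ entries of modulus $1/\sqrt k$, which is impossible. So this set is the convex hull of $S_k$, and (i) follows.

Let $y\in H$ be nonzero, with entries in non-increasing order. Form $y'$ by replacing the first $l$ entries by their mean $a$ and the last $l$ entries by their mean $b$. Then $y'$ is a convex combination of permutations of $y$, and

$$\|y'\|^2\ge l(a^2+b^2)\ge l\|y'\|_\infty^2,$$

$$\|y-y'\|_1\le2l(a-y_l)+2l(y_{n-l+1}-b)\le2l(a-b)\le3\sqrt l\,\|y'\|.$$

In particular $y'\ne0$ and $y'/\|y'\|\in S_l$. For $x\in S_k$ we obtain

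$$x^\top y\le\|y'\|+\frac{\|y-y'\|_1}{\sqrt k}\le\rho\|y'\|\le\rho\min\Big\{\frac{h(y)}{m_l^*},\frac{g(y)}{m_l}\Big\}.\tag{5}$$

By permutation invariance, the resulting bound on $x^\top y$ holds for all $y\in H$. Since $g$ and $h$ are polar to each other, this proves (ii).

Taking $y=x$ in (5) gives $m_l\le\rho m_k$. Also $g(x)h(x)\ge1$ on $S_l$, so $M_lm_l^*\ge1$, and (ii) gives $M_k\le\rho M_l$. Hence $D_k\le\rho^2D_l$, which implies (iii).

For $x\in S_k$, the sequence $L_j(x)$ is concave in $j$, vanishes at $j=0$ and $j=n$, and has maximum $\|x\|_1/2\ge\sqrt k/2$. Therefore

$$\frac{\sqrt k}{2n}\min\{j,n-j\}\le L_j(x)\le\frac1{\sqrt k}\min\{j,n-j\},$$

and (iv) follows from (3). $\square$

## 4 Relations between an arbitrary barrier and the L-M regularization

In this section $K$ is any convex body of $H$ with a $\nu$-barrier $F$. Neither is assumed to have any symmetry. For $c\in H$ and $\mu>0$ we apply both penalties to the linear objective $-c^\top y$:

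$$y_\mu(c):=\operatorname{argmin}\{-c^\top y+\|y\|^2/2+\mu F(y)\mid y\in\operatorname{int}K\}.$$

The curve $\mu\mapsto y_\mu(c)$ is the central path for the problem of projecting $c$ onto $K$.

### 4.1 An auxiliary result

An average of self-concordant functions need not be self-concordant, so we cannot simply symmetrize $F$. The L-M term turns self-concordance into a Euclidean estimate, which survives averaging.

**Lemma 3** *For every $\mu>0$:*

(i) *$\|y_\mu(c)-P_K(c)\|\le\sqrt{\mu\nu}$;*

(ii) *the Jacobian $y_\mu'(c)$ is symmetric, satisfies $0\preceq y_\mu'(c)\preceq I$, and is Lipschitz in $c$ with constant $1/\sqrt\mu$ in the operator norm.*

**Proof:** Write $y=y_\mu(c)$ and $\bar y=P_K(c)$. The optimality condition is $c-y=\mu\nabla F(y)$, so (B1) gives $(c-y)^\top(\bar y-y)\le\mu\nu$. Adding $(c-\bar y)^\top(y-\bar y)\le0$ proves (i).

By the implicit function theorem, $y_\mu$ is $C^2$ and $y_\mu'(c)=J^{-1}$, where $J:=I+\mu\nabla^2F(y)$. Move $c$ along a unit vector $v$, so that $\dot y=J^{-1}v$. Since $s/(1+\mu s)^2\le1/(4\mu)$ for $s\ge0$, we have $F''(y)[\dot y,\dot y]\le1/(4\mu)$. By (B1), for every $w\in H$,

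$$|w^\top\dot Jw|=\mu\,|F'''(y)[\dot y,w,w]|\le\sqrt\mu\,F''(y)[w,w]\le\frac{w^\top Jw}{\sqrt\mu}.$$

The derivative $-J^{-1}\dot JJ^{-1}$ of $J^{-1}$ therefore lies between $-J^{-1}/\sqrt\mu$ and $J^{-1}/\sqrt\mu$. Its norm is at most $1/\sqrt\mu$. $\square$

### 4.2 The averaged projection

Let $\mathbb E$ denote the mean over all permutation matrices $\sigma$, and define

$$\bar P(c):=\mathbb E\,\sigma^{-1}P_K(\sigma c),\qquad\Delta(c):=\mathbb E\operatorname{dist}(\sigma c,K)^2,\qquad\bar h(c):=\mathbb E\max_{y\in K}(\sigma c)^\top y.$$

The L-M trajectory of the objective $-c^\top y$ is the ray through $c$. The next theorem shows that, for flat $c$, the averaged end point of the central path lies near this ray.

**Theorem 1** *Let $K$ be a convex body of $H$ with a $\nu$-barrier. Let $x,u\in S_k$, $r>0$ and $\varepsilon:=(\nu/k)^{1/4}$. Then:*

(i) *for every $c\in H$ there is $\theta\in[0,1]$ with $\|\bar P(c)-\theta c\|\le5\nu^{1/4}(\|c\|_\infty\|c\|)^{1/2}$;*

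(ii) *$|\Delta(rx)-\Delta(ru)|\le20\varepsilon r^2$;*

(iii) *if $K$ contains all permutations of $rx$, then $\bar h(u)\ge(1-40\varepsilon)r$.*

**Proof:** Fix $\mu>0$ and let $Y(c):=\mathbb E\,\sigma^{-1}y_\mu(\sigma c)$. This map inherits the properties in Lemma 3(ii). It also satisfies $Y(\sigma c)=\sigma Y(c)$, and hence $Y'(\sigma c)=\sigma Y'(c)\sigma^{-1}$.

Fix $c$ and put $b:=\|c\|_\infty$. For $i<j$, let $v_{ij}\in H$ have entries $1/\sqrt2$ and $-1/\sqrt2$ in positions $i$ and $j$, and zeros elsewhere. Set

$$\theta_{ij}:=v_{ij}^\top Y'(c)v_{ij},\qquad\theta:=\theta_{12}\in[0,1].$$

Some $\sigma$ that moves at most four coordinates maps $v_{12}$ to $v_{ij}$. For this $\sigma$ we have $\theta=v_{ij}^\top Y'(\sigma c)v_{ij}$ and $\|\sigma c-c\|\le4b$. Thus

$$|\theta_{ij}-\theta|\le4b/\sqrt\mu.\tag{6}$$

The point $c^\circ:=c-(v_{ij}^\top c)v_{ij}$ is fixed by the transposition of $i$ and $j$. So is $Y(c^\circ)$, which means that $v_{ij}^\top Y(c^\circ)=0$. Taylor's formula at $c$, with $|v_{ij}^\top c|\le\sqrt2\,b$, gives

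$$|v_{ij}^\top Y(c)-\theta_{ij}v_{ij}^\top c|\le\frac{(v_{ij}^\top c)^2}{2\sqrt\mu}\le\frac b{\sqrt\mu}|v_{ij}^\top c|.\tag{7}$$

By (6) and (7), $|v_{ij}^\top(Y(c)-\theta c)|\le5b\,|v_{ij}^\top c|/\sqrt\mu$. We square and sum, using the identity $\sum_{i<j}(v_{ij}^\top w)^2=\frac n2\|w\|^2$ for $w\in H$. Together with Lemma 3(i), this yields

$$\|\bar P(c)-\theta c\|\le\sqrt{\mu\nu}+\frac{5b\|c\|}{\sqrt\mu}.$$

The choice $\mu=5b\|c\|/\sqrt\nu$ proves (i) for $c\ne0$. For $c=0$, let $\mu\to0$.

For (ii), note that $\mathbb E\,\sigma u=0$. After permuting $u$, which does not change $\Delta(ru)$, we may therefore assume $x^\top u\ge0$. The shorter circular arc from $rx$ to $ru$, centered at the origin, has length at most $\pi r/2$. Its points have the form $c=r(sx+tu)$ with $s,t\ge0$ and $s^2+t^2\le1$, so $\|c\|_\infty\le r\sqrt{2/k}$.

Now $\nabla\Delta(c)=2(c-\bar P(c))$. By (i), the component of this gradient orthogonal to $c$ has norm at most $10\cdot2^{1/4}\varepsilon r$. Integration along the arc proves (ii), since $5\pi\,2^{1/4}<20$.

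For (iii) we may assume $\bar h(u)\le r$. The hypothesis gives $\Delta(2rx)\le r^2$. On the other hand, $\operatorname{dist}(2r\sigma u,K)\ge2r-\max_{y\in K}(\sigma u)^\top y$, so Jensen's inequality gives

$$\Delta(2ru)\ge(2r-\bar h(u))^2\ge r^2+2r(r-\bar h(u)).$$

Item (ii) with radius $2r$ now gives $2r(r-\bar h(u))\le80\varepsilon r^2$. $\square$

As a consequence, the agreement between L-M and log-barrier trust regions observed in [1] holds, along flat steps, for every invariant region with a small barrier parameter.

**Corollary 1** *Suppose that $B\subset H$ has a $\nu$-barrier and that the null space of $A$ lies in $H$. Let $d=d_{LM}(\mu)\ne0$ satisfy $d/\|d\|\in S_l$, and assume $\eta:=(\nu/l)^{1/6}<1/50$. Then*

$$f(d)\le\min\{f(d')\mid Ad'=0,\ g(d')\le(1-50\eta)\,g(d)\}.$$

**Proof:** Let $k:=\lceil\nu^{1/3}l^{2/3}\rceil\le l$, so that $(\nu/k)^{1/4}\le\eta$ and $k/l\le2\eta^2$. Theorem 1(iii), with $K=B$ and $r=1/m_k$, gives $m_km_k^*\ge1-40\eta$. Lemma 2(ii), with $k$ and $l$ interchanged, bounds $M_lm_k^*$ and $M_l^*m_k$ by $1+5\eta$. Hence

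$$\frac{g(d)h(d)}{\|d\|^2}\le M_lM_l^*\le\frac{(1+5\eta)^2}{1-40\eta}\le\frac1{1-50\eta}.$$

Every admissible $d'$ thus satisfies $d^\top d'\le h(d)g(d')\le\|d\|^2$. Convexity and the optimality condition for $d$ give $f(d')\ge f(d)-\mu\,d^\top(d'-d)\ge f(d)$. $\square$

## 5 Optimal regions from log-barrier level sets

We carry out the construction for matrices. Taking all matrices diagonal gives the construction for vectors. Throughout this section $q=2^N$, with $N\ge1$ and $q\le n/2$.

### 5.1 The largest eigenvalues

We cut the $q$ largest eigenvalues into dyadic layers. Layer $j$ is controlled by two log-barrier regions of level $2^j$, so the parameters form a geometric series. For $t\in\mathbb R^N$ put

$$w(t):=\sum_{j=1}^Nt_j\mathbf 1_{2^j},\qquad s_j(t):=\sum_{i=1}^j2^it_i.$$

Let $K_+(B_0)$ be the set of matrices $P(V_1+\dots+V_N)$ for which some $t$ satisfies

$$t\ge0,\qquad g(Pw(t))\le1,\tag{8}$$

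$$-V_j\in2t_j\,T_{2^j},\qquad V_1+\dots+V_j\in2^{-j}s_j(t)\,T_{2^j},\qquad j=1,\dots,N.\tag{9}$$

We first record the effect of centering on sparse vectors.

**Lemma 4** *Let $a,w\ge0$ each have at most $q$ nonzero entries, and suppose that $L_i(a)\le L_i(w)$ for all $i$. Then $g(Pa)\le2g(Pw)$.*

**Proof:** For $i\le q$ we have $\frac in e^\top w\le\frac qnL_i(w)\le\frac12L_i(w)$. Hence $L_i(Pa)\le L_i(a)\le L_i(w)\le2L_i(Pw)$. For $i>q$,

$$L_i(Pa)=(1-i/n)\,e^\top a\le(1-i/n)\,e^\top w=L_i(Pw).$$

The claim follows from (3). $\square$

**Lemma 5** *The set $K_+(B_0)$ is a convex body in the space of traceless symmetric matrices, and:*

(i) *it has a $(16c_0+1)q$-barrier;*

(ii) *if $U\succeq0$, $\operatorname{rank}U<q$ and $g(PU)\le1$, then $PU\in4K_+(B_0)$;*

(iii) *$g(X)\le18D_q$ for all $X\in K_+(B_0)$.*

**Proof:** Since $Pw(t)\ne0$ for nonzero $t\ge0$, condition (8) defines a convex body of dimension $N\le q$. Conditions (8) and (9) together define a compact convex set of pairs $(V,t)$. The point with $V=0$ and small $t>0$ is interior for every constraint.

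By Lemma 1(i) and (B4), the constraints (9) have barriers with total parameter at most $2\sum_j4c_02^j\le16c_0q$. We add an $N$-barrier for (8) and apply (B2) and (B3). This proves (i).

For (ii), let $a:=\lambda(U)$, so that $a_q=0$. Writing $(\cdot)_+$ for the positive part, define $U_j:=(U-a_{2^j}I)_+$ for $0\le j\le N$, and

$$V_j:=U_j-U_{j-1},\qquad t_j:=a_{2^{j-1}}-a_{2^j},\qquad j=1,\dots,N.$$

Then $U_0=0$ and $U_N=U$. Each $V_j$ satisfies $0\preceq V_j\preceq t_jI$ and has rank less than $2^j$. Consequently $\operatorname{tr}U_j\le s_j(t)$, and Lemma 1(ii) gives (9).

The sums defining $w(t)$ telescope. We get $w(t)_1=a_1$, and $w(t)_i=a_{2^{j-1}}$ for $2^{j-1}<i\le2^j$. Thus $w(t)_i\le a_{\lceil i/2\rceil}$, and $L_i(w(t))\le2L_i(a)$ for all $i$. By Lemma 4, $g(Pw(t))\le4g(Pa)\le4$. Hence $(V/4,t/4)$ satisfies (8) and (9), proving (ii).

For (iii), let $(V,t)$ satisfy (8) and (9). Put $U:=V_1+\dots+V_N$, $w:=w(t)$, $s_j:=s_j(t)$ and $s_0:=0$. The first constraint in (9) gives $V_i\preceq2t_iI$. The second, with Lemma 1(iii), gives $L_{2^j}(V_1+\dots+V_j)\le3s_j$. Therefore, for $0\le j\le N$,

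$$L_{2^j}(U)\le3s_j+2^{j+1}\sum_{i>j}t_i\le3L_{2^j}(w).\tag{10}$$

Let $\gamma:=s_N/q$, so that $U\in\gamma T_q$. Split $\lambda(U)=a+b$, where

$$a_i:=(\lambda_i(U)-3\gamma)_+,\qquad b_i:=\min\{\lambda_i(U),3\gamma\}.$$

By Lemma 1(iii), $\lambda_q(U)\le3\gamma$, so $a$ has fewer than $q$ nonzero entries. If $a_i>0$ and $2^j\le i<2^{j+1}$, then (10) gives

$$L_i(a)\le L_i(U)\le2L_{2^j}(U)\le6L_i(w).$$

The bound $L_i(a)\le6L_i(w)$ extends to the remaining $i$, where $L_i(a)$ no longer grows. Lemma 4 yields $g(Pa)\le12$.

The entries of $b$ lie in $[-\gamma,3\gamma]$, and $\|b\|^2\le6q\gamma^2$ by Lemma 1(iii). Thus $\|Pb\|_\infty\le4\gamma$, and Lemma 2(i) gives $g(Pb)\le4\gamma\sqrt q\,M_q$.

It remains to bound $\gamma$. Averaging the first $q$ entries of $w$ produces $\gamma\mathbf 1_q$, so $g(\gamma P\mathbf 1_q)\le1$. We have

$$\|P\mathbf 1_q\|^2=q(1-q/n)\ge q/2,\qquad\|P\mathbf 1_q\|_\infty=1-q/n.$$

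The direction of $P\mathbf 1_q$ therefore belongs to $S_q$, and $\gamma\sqrt{q/2}\,m_q\le1$. Altogether,

$$g(PU)\le g(Pa)+g(Pb)\le12+4\sqrt2\,D_q\le18D_q.\qquad\square$$

### 5.2 The whole region

The smallest eigenvalues are handled by the same construction applied to $-B_0$. That body has the same $m_q$ and $M_q$, because $S_q=-S_q$. For the middle eigenvalues we use

$$K_0:=\frac2{\sqrt q\,m_q}\,\{X\in T_q\cap(-T_q)\mid\operatorname{tr}X=0\}.$$

**Theorem 2** *The convex body $K:=4K_+(B_0)-4K_+(-B_0)+K_0$ has a $(32c_0+10)q$-barrier, and*

$$\Lambda(B_0)\subset K\subset150\,D_q\,\Lambda(B_0).$$

**Proof:** The body $K_0$ has an $8q$-barrier, so the parameter follows from Lemma 5(i) and (B3).

A matrix in $T_q\cap(-T_q)$ has eigenvalues in $(-1,1)$, and their squares sum to at most $6q$. By Lemma 2(i), $g\le2\sqrt6\,D_q$ on $K_0$. With Lemma 5(iii) we get $g\le(144+2\sqrt6)D_q$ on $K$, which is the second inclusion.

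For the first inclusion, let $X\in\Lambda(B_0)$ and $x:=\lambda(X)$. Write $x=a-a'+b$, where

$$a:=(x-x_qe)_+,\qquad a':=(x_{n-q+1}e-x)_+,$$

and $b$ is $x$ with its entries clipped to $[x_{n-q+1},x_q]$. The vectors $a$, $-a'$ and $b$ are all non-increasing, so

$$L_j(x)=L_j(Pa)+L_j(-Pa')+L_j(Pb).$$

The three terms are nonnegative. By (3), each of $g(Pa)$, $g(-Pa')$ and $g(Pb)$ is at most 1.

Let $U,U',W$ have the eigenvectors of $X$ and the eigenvalues $a,a',b$, respectively. Then $X=PU-PU'+PW$. The matrices $U$ and $U'$ are positive semidefinite with rank less than $q$. By Lemma 5(ii), $PU\in4K_+(B_0)$ and $PU'\in4K_+(-B_0)$.

The largest and the smallest entry of $Pb$ each occur at least $q$ times. Hence $\sqrt q\|Pb\|_\infty\le\|Pb\|$, and so $\|Pb\|\le1/m_q$. The matrix $\frac12\sqrt q\,m_qPW$ therefore has eigenvalues in $[-1/2,1/2]$, with squares summing to at most $q/4$. Lemma 1(ii) gives $PW\in K_0$. $\square$

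The shape of $B$ enters only through the number $m_q$ and two bodies of the form (8), each of dimension $\log_2q$. All other constraints are explicit.

## 6 The optimal trade-off

### 6.1 The main theorem

**Theorem 3** *There is a universal constant $C$ with the following property. For every $n\ge2$, every permutation-invariant convex body $B$ of $\mathbb R^n$ or of $H$, centered as in Section 1, and every integer $1\le k\le n/2$,*

$$C^{-1}D_k(B)\le\alpha_k(B)\le\alpha_k(\Lambda(B))\le C\,D_k(B).$$

*The upper bounds are achieved with $z=0$.*

**Proof:** *First inequality.* Let $B\subset K\subset\alpha B+z$, where $K$ has a $k$-barrier, and put $l:=80^4k$. If $l>n/2$, Lemma 2(iv) gives $D_k\le4\cdot80^4$, and the inequality follows from $\alpha\ge1$.

Otherwise choose $x,u\in S_l$ with $g(x)=m_l$ and $h(u)=m_l^*$. The body $K\cap H$ has a $k$-barrier and contains all permutations of $x/m_l$. Theorem 1(iii), applied to this body with $\varepsilon=1/80$, gives $\bar h(u)\ge1/(2m_l)$.

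On the other hand, (4) shows that $(\sigma u)^\top y\le2\alpha h(u)+(\sigma u)^\top z$ for all $y\in K$. The last term has mean zero. With Lemma 2(ii) we obtain

$$\frac1{2m_l}\le\bar h(u)\le2\alpha m_l^*\le\frac{8\alpha}{M_l}.$$

Hence $\alpha\ge D_l/16\ge D_k/(256\cdot80^4)$, by Lemma 2(iii).

*Second inequality.* Let $\Lambda(B)\subset K\subset\alpha\Lambda(B)+Z$, where $K$ has a $k$-barrier. The diagonal matrices in $K$, read as vectors, form a body $K'\supset B$ with a $k$-barrier. The diagonal of a matrix in $\Lambda(B)$ lies in $B$, so $K'\subset\alpha B+\operatorname{diag}(Z)$.

*Third inequality.* Put $c_1:=32c_0+11$, and suppose first that $k\ge2c_1$. Let $q$ be the largest power of two with $c_1q\le k$, and let $K$ be the body of Theorem 2. The set $\Lambda(B_e)$ is a segment or a point, so $\Lambda(B_e)+2K$ has a $k$-barrier. By (4),

$$\Lambda(B)\subset\Lambda(B_e)+2K\subset(1+300D_q)\,\Lambda(B).$$

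Lemma 2(iii) gives $D_q\le32c_1D_k$, as required.

If $k<2c_1$, write $B_e=[-\tau,\tau]e$ and take the ellipsoid

$$E:=\Big\{X\ \Big|\ \Big(\frac{\operatorname{tr}X}{n\tau}\Big)^2+M_1^2\operatorname{tr}\big((PX)^2\big)\le1\Big\}.$$

When $B\subset H$, we omit the first term and take $X$ traceless. Since $S_1$ is the whole unit sphere of $H$, we have $E\subset2\Lambda(B)$, and (4) gives $\Lambda(B)\subset3D_1E$. Thus $\alpha_k(\Lambda(B))\le6D_1\le192c_1D_k$. $\square$

For $k>n/2$ both approximation factors are bounded by a universal constant, by monotonicity in $k$ and Lemma 2(iv). The order of $\alpha_k$ is therefore determined for all $k$.

### 6.2 The theorem applied to common regions

Table 1 evaluates (2) for several regions. In it, $j$ is a positive integer, and $d_1^*\ge\dots\ge d_n^*$ are the moduli of the entries of $d$.

| Region $B$ | Order of $\alpha_k(B)$ and $\alpha_k(\Lambda(B))$ |
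|---|---|
| $\lVert d\rVert_p\le1$, with $1\le p\le\infty$ | $(n/k)^{\lvert1/2-1/p\rvert}$ |
| $\lVert d\rVert_\infty\le1$ and $\lVert d\rVert\le\sqrt j$, with $j\le n$ | $\max\{1,\sqrt{j/k}\}$ |
| $\lVert d\rVert_\infty\le1$ and $\lVert d\rVert_1\le j$, with $j\le\sqrt n$ | $\sqrt{n/\max\{j,k\}}$ |
| $\sum_id_i^*/\sqrt i\le1$ | $\sqrt{\log(n/k)}$ |
| $d\in H$ and $-e\le d\le\beta e$, with $\beta\ge1$ | $\min\{n/k,\sqrt{\beta n/k}\}$ |

Table 1: Best approximation factor with a $k$-barrier, for $1\le k\le n/2$, up to universal constants.

To verify the table, let $u_s$ have $s$ entries $1/\sqrt{2s}$, $s$ entries $-1/\sqrt{2s}$ and zeros elsewhere. It belongs to $S_k$ for $k\le s\le\bar n:=\lfloor n/2\rfloor$. In each case we bound $g$ on $S_k$ and name directions that attain both bounds up to universal factors.

1. The norm $\|d\|_p$ lies between $k^{1/p-1/2}$ and $n^{1/p-1/2}$. Use $u_k$ and $u_{\bar n}$.

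2. We have $j^{-1/2}\le g\le\max\{j^{-1/2},k^{-1/2}\}$. Use $u_{\bar n}$ and $u_k$.

3. From $\|d\|_1\|d\|_\infty\ge1$ and $\|d\|_1\le\sqrt n$ we get $\sqrt{\max\{j,k\}}/j\le g\le\sqrt n/j$. Use $u_{\max\{j,k\}}$ and $u_{\bar n}$.

4. Since $d_i^*\le1/\sqrt i$, we have $g\ge1$. The Cauchy-Schwarz inequality on the indices $i>k$ gives $g\le2+\sqrt{\log(n/k)}$. Use $u_k$ and the direction with entries $\pm\max\{i,k\}^{-1/2}$, $i=1,\dots,\bar n$.

5. We have $g\le k^{-1/2}$; use $u_k$. If $d\in B$ has its direction in $S_k$, then $\|d\|_1\le2n$, and so $\|d\|^2\le2n\min\{\beta,\|d\|/\sqrt k\}$. Hence $1/m_k\le\min\{\sqrt{2\beta n},2n/\sqrt k\}$. Conversely, for $s=\max\{k,\lfloor n/(2\beta)\rfloor\}$, the vector $(n/s)P\mathbf 1_s$ has its direction in $S_k$, lies in $4B$ and has norm at least $n/\sqrt{2s}$.

We note three consequences.

*The $\ell_p$ ball.* For fixed $p\ne2$ and fixed $\alpha$, every body within a factor $\alpha$ of the $\ell_p$ ball needs a parameter of order $n$. The special case $\alpha=1$ gives the conjecture of [2].

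*The regions proposed in [1] are optimal up to constants.* The region $\{d\mid-\sum_i\log(1-d_i^2)\le j\}$ has a $4j$-barrier, by the proof of Lemma 1(i). It lies within a factor $\sqrt2$ of the body in the second row, and hence within $\sqrt{2n/j}$ of the box. The region $\{d\in H\mid-\sum_i\log(1+d_i)\le j\}$ also has a $4j$-barrier. It lies in the simplex $\{d\in H\mid d\ge-e\}$ and contains that simplex scaled by $j/(2n)$. These factors match the first row with $p=\infty$ and the last row with $\beta=n$.

*A larger parameter may be useless over a long range.* In the third row, no body with a parameter below $j$ improves on the Euclidean ball by more than a constant factor.

## 7 Concluding remarks

For permutation-invariant and spectral regions, the trade-off between accuracy and barrier parameter is governed by the shape of the region along flat directions. Theorem 1 shows that every barrier behaves like the L-M penalty on those directions, on average over permutations. Theorem 2 shows that there is no other obstruction, and that log-barrier trust regions, together with constraints in logarithmic dimension, attain the bound.

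Our constants are large and we have not tried to reduce them, so the results describe orders of magnitude. The invariance of $B$ is used in both bounds of Theorem 3. In particular, we do not know whether every centrally symmetric convex body satisfies $\alpha_k\le C\sqrt{n/k}$. This holds for $k=1$ by John's theorem and for $k=n$ by the universal barrier, and the box shows that it could not be improved.

## References

[1] R. Behling, C.C. Gonzaga, G. Haeser, *Primal-dual relationship between Levenberg-Marquardt and central trajectories for linearly constrained convex optimization*, J. Optim. Theory Appl., (162) 2014, 705–717.

[2] S. Bubeck, M.B. Cohen, Y.T. Lee, Y. Li, *An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time*, Proc. 50th ACM Symposium on Theory of Computing, 2018. arXiv:1711.01328.

[3] O. Güler, L. Tunçel, *Characterization of the barrier parameter of homogeneous convex cones*, Math. Program., (81) 1998, 55–76.

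[4] R. Hildebrand, *A lower bound on the barrier parameter of barriers for convex cones*, Math. Program., (142) 2013, 311–329.

[5] F. Koehler, Y. Sohn, *Universality and sharp thresholds for ellipsoid fitting*, arXiv:2608.27372, 2026.

[6] Y.T. Lee, M.-C. Yue, *Universal barrier is $n$-self-concordant*, Math. Oper. Res., (46) 2021, 1129–1148.

[7] A.W. Marshall, I. Olkin, B.C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[8] S.J. Montgomery-Smith, *The distribution of Rademacher sums*, Proc. Amer. Math. Soc., (109) 1990, 517–522.

[9] A.S. Nemirovski, S.M. Semenov, *On polynomial approximation of functions on Hilbert space*, Math. USSR-Sb., (21) 1973, 255–277.

[10] Yu. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, 2018.

[11] Yu. Nesterov, A. Nemirovski, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

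[12] R.-J. Zhang, W. Fu, Y.-H. Dai, *The optimal barrier parameter of the three-dimensional power cone*, arXiv:2611.06404, 2026.
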